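# The Price of False Acknowledgments in Optimal Transmission Power Control for Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote estimation of an unstable Gauss–Markov process over a finite-state Markov fading channel is considered. The cost is the long-run average of transmission power and squared error. For scalar processes, Ren, Wu, Johansson, Shi and Shi described the jointly optimal power controller and estimator when acknowledgments are truthful. We ask what happens if an acknowledged packet is lost with a small probability $\delta$ and the sensor is not told. We assume their stability condition, and a slope condition on the reception probability that holds for every finite set of power levels.

For diagonal system and noise matrices, we prove that the optimal cost rises by $\Theta(\delta^\kappa)$, $\Theta(\delta\log(1/\delta))$ or $\Theta(\delta)$ according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. Here $\kappa\ge1/2$ is determined by the tail of the time between receptions. If $\kappa\le1$, every controller that is optimal for $\delta=0$ has infinite cost for every $\delta>0$, whatever the estimator. This occurs at all sufficiently high power prices when the dominant eigenvalue exceeds the product of the other unstable eigenvalues in modulus, which includes every scalar process. For an arbitrary system matrix we prove an upper bound. In the diagonal case its exponent is the best one valid at all prices.

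## 1 Introduction

A battery-powered sensor saves energy by staying silent while the remote estimator can predict the process well. To do so, it must know what the estimator predicts, and it learns this from acknowledgments. In practice an acknowledgment is occasionally false. A packet may be acknowledged by the link layer and then discarded from a buffer, or pass a cyclic redundancy check and fail a later integrity test. Such events are rare and are usually left out of the model. This paper studies when that omission is harmless.

### 1.1 Related Work

For scalar processes and on–off communication, a symmetric threshold rule and a linear estimator are jointly optimal [2], [3]. The proofs use the majorization method of [4]. Power adaptation over fading channels was studied in [5] under a restricted information structure. Ren et al. [1] removed the restriction and treated unstable processes under the average cost. In the scalar case they showed that the optimal power is symmetric and increasing in the innovation, and that the optimal estimator is linear. Chakravorty and Mahajan [6] obtained corresponding results with delayed channel state information. In all these works the sensor knows exactly which packets the estimator holds.

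Imperfect acknowledgments were considered in [7] for policies that do not depend on the measurements, and in [8] as an attack on a fixed schedule. Soleymani, Assaad and Baras [9] study measurement-dependent scheduling over a finite horizon with erased acknowledgments, and illustrate the degradation numerically. To our knowledge, no earlier work determines how the jointly optimal average cost depends on the probability of a false acknowledgment, or shows that nominal optimality can force instability.

Several ingredients below are known. Time-outs in sensor schedules appear, for example, in [10]. Our symmetrization step is the argument of [2]–[4], applied one coordinate at a time. That a weakly perturbed system leaves a hyperbolic equilibrium at a rate governed by the unstable eigenvalues goes back to Kifer [11]. The conclusion is similar in spirit to Doyle's observation that LQG regulators have no guaranteed margins [12].

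### 1.2 Contributions

The question we answer is: *How far can the results of [1] be extended beyond truthful acknowledgments?*

The difficulty comes from long silent periods. After a false acknowledgment, the sensor stays silent while the process follows a trajectory that the estimator does not know. The squared error grows like $\lambda^{2k}$, where $\lambda$ is the spectral radius. The probability of $k$ silent slots may decay almost as slowly as $\lambda^{-k}$.

Under Assumptions 1–3 below, our contributions are as follows.

1. For every system matrix, a time-out keeps the increase in cost below $\delta^{\min\{1,\kappa_\infty\}}$, up to a polylogarithmic factor. The number $\kappa_\infty\ge1/2$ depends only on the unstable eigenvalues (Theorem 1).
2. For diagonal system and noise matrices, we find the increase up to a constant factor (Theorem 2). The lower bound covers all causal controllers and estimators, even if each packet carries the sensor's entire history.
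3. In the same case, we characterize when all nominally optimal controllers are unstable for every $\delta>0$. We also bound from below the sensitivity of nearly optimal controllers (Theorems 3 and 4).

The lower bound has to exclude designs that signal through silence. We do this by showing that every nearly optimal design reproduces the rare long silences of the optimal one, and cannot move its estimate far during them.

### 1.3 Paper Organization

Section 2 gives the model. Section 3 states the problem and reduces it to optimal stopping. Section 4 treats general system matrices and Section 5 the diagonal case. Section 6 concludes. The rearrangement arguments are in the appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $z^{(i)}$ for the $i$th coordinate of $z$, and $\mathbb E[Y;B]$ for $\mathbb E[Y\mathbf 1_B]$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model and the power price, never on $\delta$, the policy or a time index. We write $a\asymp b$ if $cb\le a\le Cb$.

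## 2 System Model

We use the model of [1], with one additional source of error.

### 2.1 State Process

The process is
$$x_{k+1}=Ax_k+w_k,\qquad x_0=0,$$
where $x_k\in\mathbb R^n$ and the $w_k$ are i.i.d. $\mathcal N(0,W)$ with $W\succ0$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. We assume $\lambda\triangleq\max_i|\lambda_i|>1$ and put
$$M\triangleq\prod_i\max\{1,|\lambda_i|\},\qquad \kappa_\infty\triangleq\frac{\log M}{2\log\lambda}\ge\frac12 .$$
The process is *decoupled* if $A$ and $W$ are diagonal. A scalar process is decoupled and has $\kappa_\infty=1/2$.

### 2.2 Wireless Communication Model

**Assumption 1.** The channel gain $h_k$ is an irreducible aperiodic Markov chain on a finite set, with kernel $\pi$ and a fixed initial state. It is independent of the noise. Both ends know $h_k$ before transmission in slot $k$.

In slot $k$ the sensor sends $x_k$ with power $u_k$. Given the past, the packet is acknowledged ($\gamma_k=1$) with probability $q(u_k,h_k)$. Otherwise $\gamma_k=0$. Each acknowledged packet is *void* with probability $\delta$, independently of everything else. The content of a void packet does not reach the estimator. The case $\delta=0$ is called *nominal*.

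### 2.3 Transmission Power Controller

The power lies in a compact set $\mathcal U\subset\mathbb R_+$ that contains $0$ and has maximum $\bar u$. A controller $\mathbf f$ chooses
$$u_k=f_k(x_{1:k},h_{1:k},\gamma_{1:k-1}),$$
possibly with the help of private coin tosses. It is not told which packets are void.

For $0\le s\le q(\bar u,h)$, let $\varphi_h(s)$ be the least mean of a random power $u$ with $\mathbb E\,q(u,h)=s$. This function is convex.

**Assumption 2.** Each $q(\cdot,h)$ is continuous and nondecreasing, with $q(0,h)=0$. The slopes of $\varphi_h$ are bounded, and bounded away from zero.

The slope condition is automatic when $\mathcal U$ is finite. It also holds when $\mathcal U=[0,\bar u]$ and $q(\cdot,h)$ is continuously differentiable with positive derivative at $\bar u$. The last assumption is the stability condition of [1].

**Assumption 3.** The number $\beta\triangleq\max_h\,(1-q(\bar u,h))$ satisfies $\beta\lambda^2<1$.

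### 2.4 Remote Estimator

The estimator $\mathbf g$ observes $h_{1:k}$ and $\gamma_{1:k}$, knows which packets are void, and receives all other acknowledged packets. From these it forms an estimate $\tilde x_k$.

## 3 Problem Definition

For a power price $\alpha>0$, define
$$J_\delta(\mathbf f,\mathbf g)\triangleq\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E\big[\alpha u_k+\|x_k-\tilde x_k\|^2\big],\qquad J_\delta^*\triangleq\inf_{\mathbf f,\mathbf g}J_\delta(\mathbf f,\mathbf g).$$

**Problem 1.** Determine the order of $J_\delta^*-J_0^*$ as $\delta\to0$. Decide whether a nominally optimal controller can have finite cost for some $\delta>0$.

### 3.1 Reduction to Optimal Stopping

Realize the acknowledgments as $\gamma_k=\mathbf 1\{\xi_k<q(u_k,h_k)\}$, where the $\xi_k$ are independent and uniform on $(0,1)$. Put $\omega_k=(h_k,\xi_k)$, and let $\omega$ be the whole sequence.

Slot $k$ is *open* if $\xi_k<q(\bar u,h_k)$, and *blocked* otherwise. Its *price* is $p_k=\alpha\varphi_{h_k}'(\xi_k)$ if it is open, and $p_k=\infty$ if it is blocked. Finite prices lie in an interval $[p_{\min},p_{\max}]$ whose endpoints are positive multiples of $\alpha$. For every controller,
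$$\mathbb E[p_k;\gamma_k=1]=\alpha\,\mathbb E\,\varphi_{h_k}(q(u_k,h_k))\le\alpha\,\mathbb E u_k. \tag{1}$$

A *cycle* runs from one acknowledgment to the next. Count time from its start, regard slot $0$ as open, and let $e_0=0$ and $e_{k+1}=Ae_k+w_k$. We write $\mathbb P_h$ and $\mathbb E_h$ when the initial gain is $h$.

**Definition 1.** A *plan* $(N,b)$ consists of offsets $b_k=b_k(h_{1:k})\in\mathbb R^n$, with $b_0=0$, and a possibly randomized stopping time $N\ge1$ of $(e_k,\omega_k)$ that stops only in open slots. With $z_k\triangleq e_k-b_k$, we require $\mathbb E\sum_{k<N}(1+\|z_k\|^2)<\infty$.

The offset is what the estimator infers from the absence of packets, and $z_k$ is its error.

Let $\Sigma_k$ be the covariance of $e_k$ and let $m_k=(\det\Sigma_k)^{-1/2}$ for $k\ge1$. We have $\Sigma_k\succeq c\,(I+A^{k-1}(A^{k-1})^\top)$. Weyl's inequality between products of singular values and of eigenvalues then gives $m_k\le CM^{-k}$. Bounding the Gaussian density by its maximum, we obtain for every radius $\varrho$ and all offsets
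$$\mathbb P\big(\|z_{j+k}\|\le\varrho\mid\omega,e_{1:j}\big)\le C\varrho^nM^{-k},\qquad k\ge1. \tag{2}$$

To *close* a plan at time $j<N$ means to stop in the first open slot after $j$, and to put $b_{k+1}=Ab_k$ for $k\ge j$. By Assumption 3, the closed plan satisfies
$$\mathbb E\Big[\sum_{j\le k<N}(1+\|z_k\|^2)\,\Big|\,\text{past at }j\Big]\le C(1+\|z_j\|^2). \tag{3}$$

**Lemma 1.** There are $\rho\ge0$ and a function $v$ of the gain with the following property. Put $r(h)\triangleq\rho+v(h)-\sum_{h'}\pi(h'|h)v(h')$. Then for every $h$, the *excess*
$$X(N,b)\triangleq\mathbb E_h\Big[\sum_{k=0}^{N-1}\big(\|z_k\|^2-r(h_k)\big)+p_N\Big]$$
has infimum zero over all plans.

*Proof.* For real $\rho$, define
$$(\mathcal T_\rho v)(h)=\inf_{(N,b)}\mathbb E_h\Big[\sum_{k<N}(\|z_k\|^2-\rho)+p_N+v(h_N)\Big].$$
This is finite by (2) and (3). It is monotone in $v$, commutes with the addition of constants, and is concave in $(\rho,v)$.

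We use the following theorem [13]. Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and commute with the addition of constants. Draw an arc $i\to j$ if $F_i(s\mathbf 1_{\{j\}})\to\infty$ as $s\to\infty$. If this graph is strongly connected, then $F(v)-v$ is constant for some $v$.

Take $F(v)=-\mathcal T_\rho(-v)$. Stopping in the first open slot shows that $h\to h'$ is an arc whenever $\pi(h'|h)>0$. Hence $\mathcal T_\rho v=v+\mu(\rho)$ for some $v$. The function $\mu(\rho)=\lim_j(\mathcal T_\rho^j0)(h)/j$ is concave and therefore continuous. It satisfies $\mu(0)\ge0$, and $\mu(\rho)\le C-\rho$ for $\rho\ge0$. Choose a zero $\rho\ge0$ of $\mu$. Dynkin's formula for $v(h_N)$ gives the claim. ∎

**Lemma 2.** There is a constant $R$, with $R^2\ge p_{\max}+1$, such that the following holds for every plan with excess $X$. Let $N_R$ be the first open slot with $\|z_k\|>R$.

(i) $\mathbb E\sum_{k<N}(1+\|z_k\|^2)\le C(1+X)$.

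(ii) If $(N',b)$ is a plan with $N'\le N$, then $X(N',b)\le X+C\,\mathbb P(N'<N)$.

(iii) $X(N\wedge N_R,b)\le X$ and $\mathbb P(N_R<N)\le X$.

*Proof.* Let $\bar r=1+\max|r|$. Then
$$\|z_k\|^2-r(h_k)\ge1-\bar r\,\mathbf 1\{\|z_k\|^2\le\bar r\}.$$
By (2), the expected number of future slots with $\|z_k\|^2\le\bar r$ is bounded, whatever the past. Hence $\mathbb EN\le X+C$, and (i) follows. The same bound, applied after time $N'$, gives
$$X-X(N',b)\ge\mathbb E\big[\|z_{N'}\|^2-C_1;\,N'<N\big]$$
for a constant $C_1\ge p_{\max}$. This proves (ii). For (iii), take $R^2=C_1+1$ and $N'=N\wedge N_R$, and use $X(N',b)\ge0$. ∎

Splitting according to the last open slot and using (2), we also have
$$\mathbb P\big(\|z_l\|\le R\text{ for all open }l\in(j,j+k]\ \big|\ \text{past at }j\big)\le C\sum_{i=0}^kM^{-i}\beta^{k-i}\le C\nu^k. \tag{4}$$
Here $\nu<1$ is any fixed number above $\max\{1/M,\beta\}$. If $\beta<1/M$, one may take $\nu=1/M$.

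### 3.2 From Cycles to Time Averages

Fix a controller, with acknowledgment times $0=\tau_0<\tau_1<\cdots$. Let $\mathcal F_i$ be generated by the states, the $\omega_k$ and the coin tosses up to time $\tau_i$. The fields $\mathcal F_0$ and $\mathcal F_{-1}$ are trivial. On $\{\tau_i\le k<\tau_{i+1}\}$, define
$$\hat x_k=\mathbb E[x_k\mid\mathcal F_i,h_{1:k},\gamma_{1:k}],\qquad \check x_k=\mathbb E[x_k\mid\mathcal F_{i-1},h_{1:k},\gamma_{1:k}].$$

Given which packets are void, $\tilde x_k$ is a function of the data in the first conditioning. If packet $i$ is void, it is a function of the data in the second. By orthogonality,
$$\mathbb E\|x_k-\tilde x_k\|^2\ge\mathbb E\|x_k-\hat x_k\|^2+\delta\,\mathbb E\|\hat x_k-\check x_k\|^2. \tag{5}$$
This remains true if each packet carries the sensor's entire history.

Fix a horizon $t$ and close the cycle that is running at time $t$. Conditionally on $\mathcal F_i$, each cycle with $\tau_i\le t$ is then a plan. Up to the horizon its offsets are $b_k=\hat x_{\tau_i+k}-A^kx_{\tau_i}$. Denote its length by $N_i$ and its conditional excess by $X_i\ge0$.

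**Lemma 3.** For every controller,
$$\mathbb E\sum_{i:\tau_i\le t}X_i\le\sum_{k=1}^t\Big(\mathbb E\big[\alpha u_k+\|x_k-\hat x_k\|^2\big]-\rho\Big)+C\big(1+\mathbb E\|x_t-\hat x_t\|^2\big). \tag{6}$$
If the time averages of $\mathbb E[\alpha u_k+\|x_k-\hat x_k\|^2]$ are bounded, their lower limit is at least $\rho$. In particular, $J_\delta^*\ge\rho$.

*Proof.* Add the excesses. Use (1) for the prices up to time $t$, and (3) for the slots after $t$. By telescoping, $\sum_{k\le t}\mathbb E\,r(h_k)=\rho t+O(1)$. This gives (6).

Suppose the averages are bounded, and fix $\varepsilon>0$. For large $t$, the interval $[(1-\varepsilon)t,t]$ contains a time at which the last term of (6) is $O(1/\varepsilon)$. Applying (6) there shows that the lower limit is at least $(1-\varepsilon)\rho$. The last claim follows from (5). ∎

## 4 General System Matrix: An Upper Bound

The following bound needs no knowledge of the structure of the nominal optimum.

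**Theorem 1.** Under Assumptions 1–3, as $\delta\to0$,
$$0\le J_\delta^*-J_0^*=\begin{cases}O\big(\delta^{\kappa_\infty}\log^{2n-1}(1/\delta)\big),&\kappa_\infty\le1,\\ O(\delta),&\kappa_\infty>1.\end{cases}$$

The proof adds a time-out to a nearly optimal plan.

**Lemma 4.** Suppose that for each $h$ we have a plan with excess at most $\eta\le1$ and with $N\le N_R$. Put
$$s_k=\max_h\mathbb P_h(N>k),\qquad S_T=\sum_{k=0}^T\|A^k\|^2s_k,$$
where $0\le T\le\infty$ and $s_\infty=0$. If $\delta S_T$ is below a suitable constant, then some design satisfies
$$J_\delta\le\rho+\eta+C(s_T+\delta S_T). \tag{7}$$

*Proof.* Let $N'$ be the minimum of $N$ and the first open slot after $T$. By Lemma 2(ii), the excess of $(N',b)$ is at most $\eta+Cs_T$. Since $\sum_l\|A^l\|^2\beta^l<\infty$,
$$\mathbb E_h\sum_{k=0}^{N'}\|A^k\|^2\le CS_T. \tag{8}$$

*The controller.* The sensor restarts the plan at every acknowledgment. In slot $k$ of a cycle it computes
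$$s=\mathbb P(N'=k\mid N'\ge k,\,e_{1:k},h_{1:k})\le q(\bar u,h_k).$$
It then draws a power with mean success probability $s$ and mean $\varphi_{h_k}(s)$. This reproduces the joint law of the length, the innovations and the gains of the cycle. The variable $\xi_k$ is independent of the conditioning and $\varphi_h'$ is nondecreasing. Hence the expected power cost of a cycle is at most $\mathbb E\,p_{N'}$.

At most $t+1$ cycles start by time $t$. The last one extends beyond $t$ by at most $\sum_{j,l\ge0}s_{j+l}$ slots in expectation, which is finite by (4). If the errors were $z_k$, the average cost would therefore be at most $\rho+\eta+Cs_T$.

*The estimator.* It sets $\tilde x_{\tau_i}=x_{\tau_i}$ if packet $i$ arrives, and $\tilde x_{\tau_i}=A\tilde x_{\tau_i-1}$ if the packet is void. Inside the cycle it uses $\tilde x_{\tau_i+k}=A^k\tilde x_{\tau_i}+b_k$. With $\zeta_i=x_{\tau_i}-\tilde x_{\tau_i}$, its error is $A^k\zeta_i+z_k$.

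The vector $\zeta_{i+1}$ is zero unless packet $i+1$ is void. In that case, in the time of cycle $i$, it equals $A^{N'}\zeta_i+Az_{N'-1}+w_{N'-1}$. By (8), Lemma 2(i) and Wald's identity,
$$\mathbb E\|\zeta_{i+1}\|^2\le C\delta\big(S_T\,\mathbb E\|\zeta_i\|^2+1\big).$$
If $C\delta S_T\le1/2$, induction gives $\mathbb E\|\zeta_i\|^2\le2C\delta$ for all $i$.

The additional squared error in cycle $i$ is zero unless packet $i$ is void. It is then at most $\sum_{k<N'}(2\|A^k\zeta_i\|^2+\|z_k\|^2)$. Its expectation is thus at most $C\delta S_T$, which proves (7). ∎

*Proof of Theorem 1.* By Lemmas 1 and 2(iii), plans as in Lemma 4 exist for every $\eta>0$. By (4), they satisfy $s_k\le C\nu^k$ uniformly in $\eta$. Taking $\delta=0$, $\eta\to0$ and $T\to\infty$, and using Lemma 3, we find
$$J_0^*=\rho .$$
For $\delta>0$, choose
$$T=T_\delta\triangleq\Big\lfloor\frac{\log(1/\delta)}{2\log\lambda}\Big\rfloor,\qquad\text{so that }\ \delta\lambda^{2T}\asymp1. \tag{9}$$

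If $\kappa_\infty>1$, we may take $\nu<\lambda^{-2}$. Then $S_T\le C$ and $s_T\le C\delta$.

If $\kappa_\infty\le1$, then $\beta<\lambda^{-2}\le1/M$, so we may take $\nu=1/M$. Since $\|A^k\|\le C(k+1)^{n-1}\lambda^k$, we get $s_T+\delta S_T\le C(T+1)^{2n-1}\delta^{\kappa_\infty}$.

In both cases $\delta S_T\to0$, so (7) applies. Let $\eta\to0$. ∎

## 5 Decoupled Processes: Sharp Rate and Loss of Stability

In this section $A$ and $W$ are diagonal, and the first diagonal entry $a$ of $A$ has $|a|=\lambda$. Let $\mathcal S$ be the class of functions on $\mathbb R^n$ that are even in each coordinate and nondecreasing in each $|z^{(i)}|$.

We first fix a nominal optimum. For $n=1$, part (i) of the next lemma recovers the structure found in [1]. Part (ii) is the perturbed version that we need. The proof is in Appendix B.

**Lemma 5.** (i) There is a function $G(z,h)$, continuous in $z$, such that $G(0,h)=0$, $G(\cdot,h)-\|\cdot\|^2\in\mathcal S$, $G\le C(1+\|z\|^2)$, and
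$$G(z,h)=\|z\|^2-r(h)+\mathbb E_h\min\{p_1,G(Az+w_0,h_1)\}. \tag{10}$$
The plan with zero offsets and $N^*=\min\{k\ge1:p_k<G(e_k,h_k)\}$ has zero excess, and $N^*\le N_R$.

(ii) Let $Y$ be a bounded function of $\omega_{1:k}$. Put $G^Y_k=G(\cdot,h_k)+Y$ and, for $j<k$,
$$G_j^Y(z)=\|z\|^2-r(h_j)+\mathbb E\big[\min\{p_{j+1},G^Y_{j+1}(Az+w_j)\}\mid\omega_{1:j}\big].$$
Then every plan satisfies $X+\mathbb E[Y;N>k]\ge G_0^Y(0)$.

Let $\mathbf f^*$ use the smallest minimizer of $\alpha u+(1-q(u,h))G(e,h)$, where $e$ is the innovation since the last acknowledgment. Let $\mathbf g^*$ be the linear estimator, which outputs $x_k$ if it arrives and $A\tilde x_{k-1}$ otherwise.

By convexity of $\varphi_h$, the power chosen by $\mathbf f^*$ has success probability $\mathbb P(p_k<G\mid e,h)$ and cost $\mathbb E[p_k;p_k<G\mid e,h]$. So $\mathbf f^*$ realizes the plan $(N^*,0)$, and $(\mathbf f^*,\mathbf g^*)$ is nominally optimal. Define
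$$\theta\triangleq\lim_{k\to\infty}\Big(\max_h\mathbb P_h(N^*>k)\Big)^{1/k},\qquad\kappa\triangleq\frac{\log(1/\theta)}{2\log\lambda}.$$
The limit exists by Lemma 6 below.

**Theorem 2.** Let the process be decoupled and let Assumptions 1–3 hold. As $\delta\to0$,
$$J_\delta^*-J_0^*\asymp\begin{cases}\delta^\kappa,&\kappa<1,\\ \delta\log(1/\delta),&\kappa=1,\\ \delta,&\kappa>1.\end{cases}$$
This order is attained by $(\mathbf f^*,\mathbf g^*)$, modified to use full power once $T_\delta$ slots have passed without an acknowledgment.

**Theorem 3.** Let the process be decoupled and let Assumptions 1–3 hold.

(i) Suppose $\kappa\le1$. If $J_0(\mathbf f,\mathbf g_0)=J_0^*$ for some $\mathbf g_0$, then $J_\delta(\mathbf f,\mathbf g)=\infty$ for every $\delta>0$ and every $\mathbf g$.

(ii) Suppose $\kappa<1$, and let $\eta>0$ be sufficiently small. If $J_0(\mathbf f,\mathbf g_0)\le J_0^*+\eta$ for some $\mathbf g_0$, then for all $\delta$ and $\mathbf g$,
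$$J_\delta(\mathbf f,\mathbf g)\ge J_0^*+c\,\delta\,\eta^{-(1-\kappa)/\kappa}.$$

(iii) Suppose $\kappa>1$. Then $J_\delta(\mathbf f^*,\mathbf g^*)=J_0^*+O(\delta)$ as $\delta\to0$.

The next theorem locates the regimes in terms of the power price.

**Theorem 4.** Let the process be decoupled and let Assumptions 1–3 hold.

(i) $\kappa>1$ for all sufficiently small $\alpha$.

(ii) If $M>\lambda^2$, then $\kappa>1$ for every $\alpha$.

(iii) If $M\le\lambda^2$, then $\kappa\ge\kappa_\infty$ for every $\alpha$, and $\kappa\to\kappa_\infty$ as $\alpha\to\infty$.

Thus the exponent in Theorem 1 cannot be improved uniformly in $\alpha$ for any decoupled process. For a scalar process $\kappa\to1/2$, so every optimal controller has zero margin once power is expensive enough. Further unstable modes can remove the effect, because they end silent periods sooner.

**Remark 1.** The price need not be large. Take $A=3$, $W=1$, $\alpha=1$, $\mathcal U=\{0,1\}$ and $q(u)=u$. The function $F=1-\min\{1,G\}$ is even, with values in $[0,1]$. Hence $\mathbb EF(3z+w)\ge e^{-9z^2/2}\,\mathbb EF(w)$, and (10) gives
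$$G(z)\le z^2+1-e^{-9z^2/2}<1\qquad\text{for }|z|\le1/3.$$
It follows that $\theta\ge\mathbb P(2/3\le w\le4/3)>0.16$, so $\kappa<0.84$.

**Remark 2.** In [1], the estimator may feed back either the power rule or only the acknowledgment. The two implementations are equivalent for $\delta=0$. Our model is the second one.

In the first, the estimator can centre $\mathbf f^*$ at its own prediction, so that a void packet counts as an ordinary failure. Its error $z_k$ then satisfies
$$\mathbb E\|z_{k+1}\|^2\le C+(\beta+\delta)\lambda^2\,\mathbb E\|z_k\|^2,$$
and so has bounded second moments for small $\delta$. By (10),
$$\mathbb E\big[\alpha u_{k+1}+\|z_k\|^2-r(h_k)\big]\le\mathbb E\big[G(z_k,h_k)-G(z_{k+1},h_{k+1})\big]+C\delta .$$
The cost is therefore $J_0^*+O(\delta)$. For $\kappa\le1$, Theorem 2 separates the two implementations.

### 5.1 Technical Preliminaries

Fix $R_0>0$ such that $G(z,h)\le p_{\min}/2$ whenever $\|z\|\le R_0$. The time $N^*$ never stops in this ball. Put
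$$s_k=\max_h\mathbb P_h(N^*>k),\qquad s_k^\circ(h)=\mathbb P_h(N^*>k,\ k\text{ open}).$$

**Lemma 6.** The limit $\theta$ exists, and $0<\theta\le\max\{1/M,\beta\}$. If $\theta>\beta$, then $s_k\asymp s_k^\circ(h)\asymp\theta^k$ for every $h$.

*Proof.* By Lemma 10(i) in Appendix A, the probability of not stopping is largest when the initial innovation is zero. Hence $s_{k+l}\le s_ks_l$. So $\theta$ exists and $s_k\ge\theta^k$. The upper bound on $\theta$ follows from (4).

Let $\sigma_k=\max_hs_k^\circ(h)$, and choose $L\ge1$ such that all $L$-step transition probabilities are positive. If $N^*>k$ and $k$ is open, then $\|e_k\|\le R$. With probability at least $c$, the next $L$ slots are then open, their innovations have norm at most $R_0$, and the last gain takes a prescribed value. The lower bound in Lemma 10(i) now gives the first of the inequalities
$$s^\circ_{k+L+l}(h)\ge c\,s_k^\circ(h)\,\sigma_l,\qquad s^\circ_{k+1}(h)\ge c\,s_k^\circ(h). \tag{11}$$
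The second follows by using a single step, and it implies $\theta>0$. Iterating the first gives $s_{j(L+l)}\ge(c\sigma_l)^j$. Hence $\sigma_l\le C\theta^l$.

Splitting at the last open slot yields
$$\theta^k\le s_k\le\sum_{j\le k}\sigma_j\beta^{k-j}.$$
If $\theta>\beta$, the sum is at most $C\theta^k$. Moreover, for a fixed large $j_0$, the terms with $j<k-j_0$ contribute at most $\theta^k/2$. So $\sigma_j\ge c\theta^k$ for some $j\in[k-j_0,k]$. By (11), first $\sigma_k\ge c\theta^k$ and then $s_k^\circ(h)\ge c\theta^k$. ∎

The next lemma compares an arbitrary plan with the optimal one. Its constant does not depend on $k$, although the probabilities are exponentially small.

**Lemma 7.** For every initial gain, every plan with excess $X$, every $k$, and every event $B$ determined by $\omega$,
$$\mathbb P(N^*>k,B)\le C\big[X+\mathbb P(N>k,B)\big], \tag{12}$$
$$\mathbb P(N>k,B)\le C\big[X+\mathbb P(N^*>k,B)\big]. \tag{13}$$

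*Proof.* Let $Y_0=\mathbb P(B\mid\omega_{1:k})$. Then $\mathbb P(N>k,B)=\mathbb E[Y_0;N>k]$, and likewise for $N^*$. We apply Lemma 5(ii) with $Y=\pm\varepsilon Y_0$, where $\varepsilon\le1$ is a constant chosen below.

*Step 1: the perturbation decays backward in time.* Put $\Delta_j=G_j^Y-G(\cdot,h_j)$. Then $\Delta_k=Y$, and $\Delta_{j-1}$ is the conditional expectation of
$$\min\{p_j,G_j^Y\}-\min\{p_j,G(\cdot,h_j)\},\qquad\text{evaluated at }e_j. \tag{14}$$
This difference is at most $|\Delta_j|$ in modulus, so $|\Delta_j|\le\varepsilon$ for all $j$. It vanishes if $j$ is open and $\|e_j\|>R$, because $G\ge\|\cdot\|^2$ and $R^2\ge p_{\max}+1$. Therefore, by (4),
$$|\Delta_j|\le\varepsilon_j\triangleq C\varepsilon\nu^{k-j}.$$
Fix $\varepsilon$ so that $C\varepsilon\le p_{\min}/2$.

Expression (14) is also at least $\Delta_j\mathbf 1\{G_j^Y\le p_j\}$. Iterating this bound and using Lemma 5(ii), we get
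$$X+\mathbb E[Y;N>k]\ge\Delta_0(0)\ge\mathbb E[Y;E],\qquad E\triangleq\{G_j^Y(e_j)\le p_j,\ 1\le j\le k\}. \tag{15}$$

*Step 2: the events $E$ and $\{N^*>k\}$ have comparable probabilities.* Condition on $\omega$ and let
$$D_j^\pm=\{z:G(z,h_j)\le p_j\pm\varepsilon_j\}.$$
Both events contain $\{e_j\in D_j^-,\,1\le j\le k\}$ and are contained in $\{e_j\in D_j^+,\,1\le j\le k\}$.

We claim that $D_j^+\subset t_jD_j^-$, where $t_j=1+\varepsilon_j/R_0^2$. Let $t_jz\in D_j^+$. If $\|z\|\le R_0$, then $z\in D_j^-$. Otherwise, since $G-\|\cdot\|^2\in\mathcal S$,
$$G(z,h_j)\le G(t_jz,h_j)-(t_j^2-1)R_0^2\le p_j-\varepsilon_j .$$
This proves the claim.

By Lemma 10(ii), $\mathbb P(E\mid\omega)$ and $\mathbb P(N^*>k\mid\omega)$ differ by a factor of at most $\prod_jt_j^n$. This product is bounded because $\sum_j\varepsilon_j\le C$. The two choices of sign in (15) now give (12) and (13). ∎

We next show that a nearly optimal plan cannot use large offsets during long cycles.

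**Lemma 8.** There is a constant $K$ such that, in the setting of Lemma 7,
$$\mathbb P(N^*>k,\ k\text{ open},\ B)\le C\Big[X+\mathbb P\big(N>k,\ |b_k^{(1)}|\le K\lambda^k,\ B\big)\Big].$$

*Proof.* Put $\bar b_k=a^{-k}b_k^{(1)}$, and let $K_0>2R$. For $0\le j<l$, let $B_{j,l}$ be the event that $j$ and $l$ are consecutive open slots and $|\bar b_l-\bar b_j|>K_0\lambda^{-j}$. Let $B_l$ be the disjoint union of the $B_{j,l}$ over $j$. These events are determined by $\omega_{1:l}$.

Condition on $\omega\in B_{j,l}$ and on the past at time $j$. Put $i=l-j$. Then
$$z_l=A^iz_j+(A^ib_j-b_l)+y,\qquad y\sim\mathcal N(0,\Sigma_i).$$
If $\|z_j\|\le R$, the event $\|z_l\|\le R$ confines $y$ to a ball of radius $R$. On that ball $|y^{(1)}|\ge(K_0-2R)\lambda^i$, while the variance of $y^{(1)}$ is at most $C\lambda^{2i}$. So the event has probability at most $\epsilon\,m_i$, where $\epsilon\to0$ as $K_0\to\infty$, uniformly in $i$. With Lemma 2(iii), this gives
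$$\mathbb P(N>l,B_l)\le X+\epsilon\sum_{j<l}m_{l-j}\,\mathbb P(N>j,B_{j,l}). \tag{16}$$

In the other direction, $\Sigma_i^{-1/2}$ and $\Sigma_i^{-1/2}A^i$ are bounded uniformly in $i$. Hence, for fixed radii $\varrho$ and $\varrho'$,
$$\mathbb P(\|e_{j+i}\|\le\varrho'\mid e_j=z)\ge c\,m_i\qquad\text{for }\|z\|\le\varrho, \tag{17}$$
where $c$ depends only on $A$, $W$ and the radii. On $B_{j,l}$ the slots between $j$ and $l$ are blocked. Taking $\varrho=R$ and $\varrho'=R_0$, we obtain
$$m_{l-j}\,\mathbb P(N^*>j,B_{j,l})\le C\,\mathbb P(N^*>l,B_{j,l}). \tag{18}$$

Apply (12), (16), (13) and (18) in this order. Since $\sum_im_i<\infty$,
$$\mathbb P(N^*>l,B_l)\le C(1+\epsilon)X+C\epsilon\,\mathbb P(N^*>l,B_l),$$
where $C$ does not depend on $K_0$. Fix $K_0$ so that $C\epsilon\le1/2$. Then $\mathbb P(N^*>l,B_l)\le CX$ for all $l$.

Put $K=K_0/(1-\lambda^{-1})$. If $k$ is open and none of $B_1,\dots,B_k$ occurs, then $|\bar b_k|\le K$. By (4),
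$$\mathbb P(N^*>k,\ k\text{ open},\ |\bar b_k|>K)\le\sum_{l\le k}C\nu^{k-l}\,\mathbb P(N^*>l,B_l)\le CX.$$
Finally, apply (12) to $B\cap\{|\bar b_k|\le K\}$. ∎

### 5.2 A Lower Bound for Every Controller

For $0<\delta\le1$ and $T=T_\delta$, define
$$\Psi(\delta)\triangleq\delta\sum_{k=0}^T\lambda^{2k}\min_hs_k^\circ(h).$$
By (9), $\Psi(\delta)\le\delta\sum_{k\le T}\lambda^{2k}\le C$.

**Lemma 9.** Every controller satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E\big[\alpha u_k+\|x_k-\hat x_k\|^2+\delta\|\hat x_k-\check x_k\|^2\big]\ge\rho+c\,\Psi(\delta).$$

*Proof.* We may assume that the left side is finite. Fix a horizon $t$ and use the notation of Section 3.2. Put
$$\Gamma_t=\mathbb E\sum_{i:\tau_i\le t}X_i+\delta\sum_{k=1}^t\mathbb E\|\hat x_k-\check x_k\|^2 .$$

*Step 1: one cycle.* Let $\tau_i\le t-T$. On $\{N_i>k\}$, write $\check x^{(1)}_{\tau_i+k}=a^ky_{i,k}$. Here $y_{i,k}$ is a measurable function of the data in $\mathcal F_{i-1}$, of $\tau_i$, and of the gains. We fix a version that is defined for all values of these arguments. On the same event,
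$$\hat x^{(1)}_{\tau_i+k}-\check x^{(1)}_{\tau_i+k}=a^k\big(x^{(1)}_{\tau_i}-y_{i,k}\big)+b_k^{(1)} .$$

Given $\mathcal F_i$, the event $H_{i,k}=\{|x_{\tau_i}^{(1)}-y_{i,k}|>K+1\}$ depends only on the gains in cycle $i$. If it occurs and $|b_k^{(1)}|\le K\lambda^k$, the difference above is at least $\lambda^k$ in modulus. Define
$$\Lambda_i=\delta\sum_{k=0}^T\lambda^{2k}\,\mathbb P_{h_{\tau_i}}(N^*>k,\ k\text{ open},\ H_{i,k}),$$
$$U_i=\delta\sum_{k=0}^T\mathbb E\big[\|\hat x_{\tau_i+k}-\check x_{\tau_i+k}\|^2;\,N_i>k\mid\mathcal F_i\big].$$
Multiply the inequality of Lemma 8 by $\delta\lambda^{2k}$ and sum over $k$. This gives
$$\Lambda_i\le C(X_i+U_i). \tag{19}$$

*Step 2: the lost state is unpredictable.* Let $\tau_i\le t-T-1$ and condition on $\mathcal F_i$. Put $w=w_{\tau_i}$ and $h'=h_{\tau_i+1}$. On $\{N_i=1\}$ we have $x^{(1)}_{\tau_{i+1}}=ax^{(1)}_{\tau_i}+w^{(1)}$, while $y_{i+1,k}$ is a function of the gains alone. On this event, therefore, $\Lambda_{i+1}=\ell(w,h')$. The defining formula makes sense for all $(w,h')$, and $0\le\ell\le C$.

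Let $O$ be the event that slot $\tau_i+1$ is open and $\|w-b_1\|>R$. By Lemma 2(iii),
$$\mathbb P(O,\,N_i>1\mid\mathcal F_i)\le X_i.$$
Fix $h'$ and the subsequent gains. Both $\|w-b_1\|>R$ and $H_{i+1,k}$ hold if $w^{(1)}$ avoids two intervals, of lengths $2R$ and $2K+2$. This has probability at least $c$, wherever the intervals lie. By Fubini's theorem, $\mathbb E[\ell(w,h');O\mid\mathcal F_i]\ge c\Psi(\delta)$. Together with (19),
$$\Psi(\delta)\le C\Big(X_i+\mathbb E\big[X_{i+1}+U_{i+1};\,N_i=1\mid\mathcal F_i\big]\Big). \tag{20}$$

*Step 3: summation.* Let $n_t$ be the number of $i$ with $\tau_i\le t$. At least $n_t-T-1$ of them have $\tau_i\le t-T-1$. Summing (20) over these gives
$$\Psi(\delta)\,(\mathbb En_t-T-1)\le C\Gamma_t .$$
By Lemma 2(i), $t\le\mathbb E\sum_{i:\tau_i\le t}N_i\le C(\mathbb En_t+\Gamma_t)$. Since $\Psi$ is bounded,
$$t\,\Psi(\delta)\le C(\Gamma_t+T+1).$$
Insert (6), divide by $t$, and let $t\to\infty$ along a sequence on which $\mathbb E\|x_t-\hat x_t\|^2$ is bounded. ∎

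### 5.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (5) and Lemma 9, $J_\delta^*-J_0^*\ge c\Psi(\delta)$.

For the upper bound, apply Lemma 4 to $(N^*,0)$, with $\eta=0$ and $T=T_\delta$. The resulting design is the stated one, except that after the time-out it uses the least power with maximal success probability. Using $\bar u$ instead adds at most $Cs_T$ to the cost. Thus, provided $\delta S_T\to0$,
$$J_\delta^*-J_0^*\le C(s_T+\delta S_T),\qquad S_T=\sum_{k\le T}\lambda^{2k}s_k .$$

If $\kappa\le1$, then $\theta\ge\lambda^{-2}>\beta$. By Lemma 6, both $\Psi(\delta)$ and $s_T+\delta S_T$ have the order of $\delta\sum_{k\le T}(\lambda^2\theta)^k$. This order is $\delta^\kappa$ for $\kappa<1$, and $\delta\log(1/\delta)$ for $\kappa=1$.

If $\kappa>1$, then $S_\infty<\infty$ and $s_T\le C\delta$, so the upper bound is $O(\delta)$. The term $k=0$ gives $\Psi(\delta)\ge\delta$.

In every case $\delta S_T\to0$, as required. ∎

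*Proof of Theorem 3.* Suppose $J_0(\mathbf f,\mathbf g_0)\le\rho+\eta$. The quantity
$$Z=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E\|\hat x_k-\check x_k\|^2$$
depends on $\mathbf f$ but not on $\delta$. By (5) and Lemma 3,
$$J_\delta(\mathbf f,\mathbf g)\ge\rho+\delta Z .$$
By Lemma 9, $\eta+\delta'Z\ge c\Psi(\delta')$ for every $\delta'\in(0,1]$.

For (i), we have $\eta=0$, and $\Psi(\delta')/\delta'\to\infty$ as $\delta'\to0$. So $Z=\infty$.

For (ii), we have $\eta+\delta'Z\ge c_1\delta'^{\kappa}$ for a constant $c_1$. Choose $\delta'$ with $c_1\delta'^{\kappa}=2\eta$. Then $Z\ge\eta/\delta'=c\,\eta^{1-1/\kappa}$.

Part (iii) is Lemma 4 for $(N^*,0)$ with $T=\infty$. ∎

### 5.4 Proof of Theorem 4

In this proof the constants do not depend on $\alpha$.

Continuing in an open slot requires $\|e_k\|^2\le p_{\max}$, which has conditional probability at most $C\alpha^{n/2}$. Hence $\theta\le\beta+C\alpha^{n/2}$, and (i) follows. Part (ii) and the inequality in (iii) follow from $\theta\le\max\{1/M,\beta\}$ and Assumption 3. It remains to show that $\liminf_{\alpha\to\infty}\theta\ge1/M$.

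Consider the controller that is silent for $j$ slots after each acknowledgment and then uses full power. With $\mathbf g^*$, its nominal cost is at most $C\alpha/j+C_j$, where $C_j$ does not depend on $\alpha$. Hence $\rho=o(\alpha)$.

Setting $z=0$ in (10) gives
$$r(h)=\mathbb E_h\min\{p_1,G(w_0,h_1)\}\ge0 .$$
The stationary mean of $r$ is $\rho$, so $\max_hr(h)=o(\alpha)$. Let $z$ lie in a fixed cube $[-\varrho,\varrho]^n$. Since $G(\cdot,h')\in\mathcal S$,
$$r(h)\ge\pi(h'|h)\ \mathbb P\big(|w_0^{(i)}|\ge\varrho\text{ for all }i\big)\,\min\{p_{\min},G(z,h')\}.$$
For each $h'$ some $h$ has $\pi(h'|h)>0$, and $p_{\min}$ is proportional to $\alpha$. So for large $\alpha$ we have $G<p_{\min}$ on the cube, and $N^*$ does not stop there.

Fix $j$. By (17), an innovation that starts in the unit ball is in that ball $j$ steps later with probability at least $cm_j$. Choose $\varrho$ so large that, from any such start, it leaves the cube within $j$ steps with probability at most $cm_j/2$. Concatenating blocks gives $\theta\ge(cm_j/2)^{1/j}$ for all large $\alpha$. For diagonal $A$ and $W$, a direct calculation gives $m_j^{1/j}\to1/M$. Letting $j\to\infty$ completes the proof. ∎

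## 6 Conclusion and Future Work

We studied the effect of rare false acknowledgments on jointly optimal power control and remote estimation. For decoupled processes, a single exponent determines both the loss in optimal cost and whether a nominally optimal controller can remain stable. When that exponent is at most one, no choice of estimator or packet content prevents instability. A time-out of about $\log(1/\delta)/(2\log\lambda)$ slots makes the loss as small as possible, up to a constant factor.

For general system matrices we proved only the upper bound, because Lemma 5 relies on coordinatewise symmetrization. Whether its exponent is sharp for every $A$ is open. Other feedback errors, such as a successful packet reported as lost, are also left for future work.

## Appendix A

We collect the facts about symmetric functions used above. Throughout, $A$ and $W$ are diagonal. A set $D$ is *solid* if $-\mathbf 1_D\in\mathcal S$. Sublevel sets of $G(\cdot,h)$ are solid.

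**Lemma 10.** Let $D_1,\dots,D_k$ be solid, and let $P(z)=\mathbb P(e_j\in D_j,\ 1\le j\le k\mid e_0=z)$.

(i) $\exp(-\|W^{-1/2}Az\|^2/2)\,P(0)\le P(z)\le P(0)$.

(ii) Replacing one $D_j$ by $tD_j$, with $t\ge1$, multiplies $P(0)$ by at most $t^n$.

*Proof.* On the line, convolution preserves symmetric unimodality. Hence the nonnegative functions in $-\mathcal S$ are preserved by the forward and backward transition operators of $e_k$. They are also closed under products. So $-P\in\mathcal S$, which gives the upper bound in (i).

For the lower bound, write $P(z)=\mathbb EF(Az+w_0)$, with $F$ even and nonnegative. Then
$$P(z)=e^{-\|W^{-1/2}Az\|^2/2}\ \mathbb E\big[F(w_0)\cosh(w_0^\top W^{-1}Az)\big],$$
and $\cosh\ge1$.

For (ii), write $P(0)=\int_{D_j}\psi$. Here $\psi$ is the density of $e_j$ on the event that the earlier constraints hold, multiplied by the conditional probability of the later ones. Then $-\psi\in\mathcal S$, and
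$$\int_{tD_j}\psi=t^n\int_{D_j}\psi(tz)\,dz\le t^n\int_{D_j}\psi .\qquad∎$$

Let $f,g:\mathbb R\to\mathbb R$ be Borel, bounded below and of at most quadratic growth, with $g$ even and nondecreasing on $\mathbb R_+$. Write $f\trianglerighteq g$ if $\int_Bf\ge\int_{B^*}g$ for every bounded Borel set $B$. Here $B^*$ is the centred interval with the same measure $|B|$. Clearly $g\trianglerighteq g$, and the relation is preserved by sums and averages. The following is a form of the majorization argument of [2]–[4].

**Lemma 11.** Let $f\trianglerighteq g$.

(i) $\min\{p,f\}\trianglerighteq\min\{p,g\}$ for every $p\in(-\infty,\infty]$.

(ii) For real $a,d$ and a nondegenerate centred Gaussian $w$, the function $s\mapsto\mathbb Ef(as+w+d)$ is $\trianglerighteq$ the function $s\mapsto\mathbb Eg(as+w)$. In particular, $\mathbb Ef(w+d)\ge\mathbb Eg(w)$.

*Proof.* (i) Let $p$ be finite and put $B'=B\cap\{f<p\}$. Then
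$$\int_B\min\{p,f\}\ge p\,(|B|-|B'|)+\int_{B'^*}g\ge\int_{B^*}\min\{p,g\}.$$

(ii) After adding a constant, we may assume $f,g\ge0$. Let $\phi$ be the density of $w$, and put
$$\psi(y)=\int_B\phi(y-as-d)\,ds,\qquad\psi_0(y)=\int_{B^*}\phi(y-as)\,ds .$$
Let $\psi^*$ be the symmetric decreasing rearrangement of $\psi$. Applying $f\trianglerighteq g$ to the superlevel sets of $\psi$ gives $\int f\psi\ge\int g\psi^*$.

Riesz's inequality [14, Ch. 3] states that $\iint f_1(y)f_2(y-s)f_3(s)\,dy\,ds$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. For $a\ne0$, it gives $\int_I\psi^*\le\int_I\psi_0$ for every centred interval $I$. For $a=0$ we have $\psi^*=\psi_0$. The two functions have the same total mass, and the sublevel sets of $g$ are centred intervals. Hence $\int g\psi^*\ge\int g\psi_0$, as required. The last claim is the case $a=0$. ∎

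## Appendix B

*Proof of Lemma 5.* Fix a plan and a function $Y$ as in (ii). Close the plan at a time $l>k$. This does not change the event $\{N>k\}$. By (3) and Definition 1, the excess of the closed plan tends to $X$ as $l\to\infty$.

Let $Q(z,h)$ be the conditional expectation of $\sum_{j=l}^{N-1}(\|z_j\|^2-r(h_j))+p_N$ after closing, given $z_l=z$ and $h_l=h$. It is a constant plus a diagonal positive definite quadratic form in $z$.

Put $d_j=Ab_{j-1}-b_j$, so that $z_j=Az_{j-1}+w_{j-1}+d_j$. Define $V_l^d=Q(\cdot,h_l)$ and, for $j<l$,
$$V_j^d(z)=\|z\|^2-r(h_j)+Y\mathbf 1\{j=k\}+\mathbb E\big[\min\{p_{j+1},V^d_{j+1}(Az+w_j+d_{j+1})\}\mid\omega_{1:j}\big].$$
By backward induction, the excess of the closed plan plus $\mathbb E[Y;N>k]$ is at least $V_0^d(0)$.

Let $d'$ be obtained from $d$ by setting the $i$th coordinate of every $d_j$ to zero. We claim that $V_j^d\trianglerighteq V_j^{d'}$ on every line parallel to the $i$th axis. This is clear for $j=l$. For the induction step, condition on $\omega_{j+1}$ and on the other coordinates of $w_j$. Since $A$ and $W$ are diagonal, both parts of Lemma 11 apply. Averaging proves the claim.

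The last statement of Lemma 11(ii) now gives $V_0^d(0)\ge V_0^{d'}(0)$. Treating the coordinates in turn, we obtain $V_0^d(0)\ge V_0^0(0)$.

Let $Q_0=Q$, and obtain $Q_{j+1}$ from $Q_j$ through the right side of (10). Then $Q_1\le Q_0$, so the sequence decreases. Each $Q_j$ is the cost of a stopping rule, so (2) bounds the sequence below by a constant. Also $Q_j-\|\cdot\|^2\in\mathcal S$ for $j\ge1$.

Let $G$ be the limit. It inherits these properties, and it satisfies (10) by dominated convergence. The Gaussian convolution in (10) makes it continuous. Moreover $V_0^0(0)\to G_0^Y(0)$ as $l\to\infty$, which proves (ii).

Taking $Y=0$ and using Lemma 1 gives $G(0,h)\le0$. Each $Q_j(0,h)$ is the excess of a plan, so $G(0,h)\ge0$. Thus $G(0,h)=0$ and $G\ge\|\cdot\|^2$. It follows that $N^*\le N_R$, and $\mathbb EN^*<\infty$ by (4).

Finally, iterating (10) gives
$$0=\mathbb E_h\Big[\sum_{j<N^*\wedge l}\big(\|e_j\|^2-r(h_j)\big)+p_{N^*}\mathbf 1\{N^*\le l\}+G(e_l,h_l)\mathbf 1\{N^*>l\}\Big].$$
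Drop the last term, which is nonnegative, and let $l\to\infty$. This shows that $(N^*,0)$ is a plan with nonpositive excess. By Lemma 1, its excess is zero. ∎
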